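# Minimax Regret Treatment Choice with Missing Outcome Data: A Short Finite Sample Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of Stoye's (2007) theorem that, with a finite sample and missing outcome data, minimax regret is attained by a lottery over a threshold rule and a truncated linear rule. For each of the two rules, the derivative of worst-case regret is the binomial expectation of a sequence that changes sign at half the sample size. Every lottery inherits this sign pattern, so a first-order condition suffices for optimality. The proof covers randomized assignment with any sample size and any fraction of missing data. I also correct the original statement in two respects: (i) If the sample size is even, the lottery's weights and its two rules must be computed from the same number of observations. (ii) Under stratified assignment with at least four subjects, the theorem fails for an interval of missing data proportions. I prove it outside that interval.

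**Keywords.** Minimax regret, missing data, partial identification, treatment choice, single crossing.

## 1 Introduction

Suppose that a planner must choose between two treatments after seeing an experiment with $N$ subjects. The subjects come from a subpopulation of mass $p$, and nothing is known about how anyone else responds to treatment. Stoye (2007, theorem 4) finds that the planner can minimize maximal regret by tossing a biased coin between two rules. One is the threshold rule that is optimal for $p=1$ (Canner 1970; Schlag 2006; Stoye 2009). The other truncates the linear rule that Manski (2007) derived for $p\le 1/2$.

The original proof confines the planner to these two rules and obtains an equilibrium of the resulting game against Nature from a fixed point theorem. It sorts equilibria into three classes, excludes one by comparison with the linear rule, and analyzes the others through supermodularity and first-order conditions. Along the way, it assumes that Nature's equilibrium strategy uses a single symmetric pair of states.

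I replace this argument with one sign check, which shows that worst-case regret is single-peaked in the observable treatment effect. Its slope at zero effect then locates the worst case, and the usual two-state lower bound finishes the proof. No equilibrium existence theorem or earlier result on treatment choice is used. In particular, the cases $p=1$ and $p\le 1/2$ are proved along with the rest.

The rule, the reduction to one parameter, and the two least favorable states are taken from Stoye (2007), who builds on the papers just cited. Passing from one sign change in coefficients to one sign change in a function is the simplest case of Descartes' rule of signs, or of variation diminishing (Karlin 1968). Kitagawa, Lee, and Qiu (2022) use that principle to locate worst-case nonlinear regret in a Gaussian model. What I add is the observation that the two rules produce a sign change *at the same place*. This matters because mixtures of single-peaked functions need not be single-peaked.

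Among related results, Stoye (2012) attains minimax regret with a different rule, which discards observations beyond a critical sample size. His web appendix returns to lotteries of the present kind. (I have seen only the opening of that appendix, so my comparison of proofs refers to the 2007 paper.) Lim and Park (2026) show that the least favorable effect size is unique when $p=1$. Yata (2021) and Montiel Olea, Qiu, and Stoye (2026) solve Gaussian analogs of the problem.

Section 2.1 introduces notation, and section 2.2 states the key lemma and the theorem. Section 2.3 gives the value function and explains the correction for even $N$. Section 2.4 determines when the theorem holds for stratified samples. Section 3 concludes. Proofs are in the appendix.

## 2 Analysis of the Treatment Choice Problem

### 2.1 Setup and Notation

Let $Y_{tz}\in\{0,1\}$ be the outcome under treatment $t\in\{0,1\}$ in the observable ($z=1$) or unobservable ($z=0$) subpopulation, and let $\mu_{tz}$ be its mean. The observable share $p\in[0,1]$ is known. A state $s$ is any distribution of $(Y_{01},Y_{00},Y_{11},Y_{10})$. The average treatment effect is

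$$\tau\equiv p(\mu_{11}-\mu_{01})+(1-p)(\mu_{10}-\mu_{00}).$$

The planner sees the treatments and outcomes of $N\ge1$ independent observable subjects. Under *randomized assignment*, independent fair coins determine the treatments. Under *stratified assignment*, $N$ is even and each treatment goes to $N/2$ subjects. Assignment is randomized until section 2.4.

A rule $\delta$ maps samples to probabilities of choosing treatment 1. Its regret is

$$R(\delta,s)=\max\{\tau(1-\mathbb E\delta),\,-\tau\,\mathbb E\delta\},$$

and it achieves minimax regret if it minimizes $\max_sR(\delta,s)$ over all rules.

Say that an observation *favors treatment 1* if it is a success under treatment 1 or a failure under treatment 0. Let $K_M$ count such observations among the first $M$, and put $I_M\equiv2K_M-M$. Under randomized assignment, $K_M$ is binomial with parameters $M$ and

$$a\equiv\frac{1+\mu_{11}-\mu_{01}}2 .$$

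I write $\mathbb E_a$ for the corresponding expectation. Given $a$, the sharp bounds on the treatment effect are

$$-\ell(1-a)\le\tau\le\ell(a),\qquad \ell(a)\equiv1-p+p(2a-1).\tag{1}$$

As in Stoye (2007), outcomes are binary. Outcomes in $[0,1]$ can be handled by Schlag's (2006) device of replacing each outcome $y$ with a Bernoulli$(y)$ draw, which preserves all means.

### 2.2 Treatment Rules

Let $N^*$ be the largest odd integer not exceeding $N$, and fix $M\in\{N^*,N\}$. Thus, if $N$ is even, the last observation may be either dropped or kept. I retain Stoye's labels for the two rules.

**Definition 1** *With $q\equiv\frac p{2(1-p)}$, let*

$$\delta_1^*\equiv\frac{1+\operatorname{sign}I_M}2,\qquad 
\delta_4^*\equiv\min\left\{1,\max\left\{0,\frac12+q\frac{I_M}M\right\}\right\}.$$

*If $p=1$, set $q=\infty$ and $\delta_4^*=\delta_1^*$. The lottery that uses $\delta_1^*$ with probability $\alpha\in[0,1]$ is $\delta^\alpha\equiv\alpha\delta_1^*+(1-\alpha)\delta_4^*$.*

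For a given lottery, write

$$F(a)\equiv\mathbb E_a(1-\delta^\alpha),\qquad\phi(a)\equiv\ell(a)F(a).$$

By symmetry, $F(1-a)=1-F(a)$. Hence, by (1), the largest regret at a given $a$ is $\max\{\phi(a),\phi(1-a)\}$, and

$$\max_sR(\delta^\alpha,s)=\max_{a\in[0,1]}\phi(a).\tag{2}$$

The key fact is that $\phi'$ can change sign only once, from positive to negative.

**Lemma 1** *If $p\ge1/2$ or $\alpha=0$, then $\phi'(a)/(a(1-a))^{M/2}$ is nonincreasing on $(0,1)$.*

The main result follows from this.

**Theorem 2** *Under randomized assignment, for every $N\ge1$, $p\in[0,1]$, and $M\in\{N^*,N\}$, the lottery $\delta^*\equiv\delta^{\alpha^*}$ achieves minimax regret among all rules based on the full sample. Here,*

$$\alpha^*\equiv\min\left\{\frac{q-A}{B-A},1\right\},\qquad A\equiv\mathbb E_{1/2}[I_M\delta_4^*],\qquad B\equiv\mathbb E_{1/2}[I_M\delta_1^*],$$

*with $\alpha^*\equiv1$ if $A=B$. Furthermore:*

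*(i) $\alpha^*=1$ iff $p\ge p_N^*\equiv\frac{2B}{2B+1}$. This threshold is the same for both choices of $M$, and $p_N^*\to1$ as $N\to\infty$.*

*(ii) $\alpha^*=0$ iff $p\le1/2$. (For $N\le2$ and $p=1/2$, the ratio is $0/0$, the two rules coincide, and the weight is immaterial.)*

*(iii) If $p=0$, then $\delta^*=1/2$.*

For $M=N^*$, writing these expectations as sums gives the constants in Stoye (2007, theorem 4). The factor $2n-N$ printed in his $B$ should read $2n-N^*$, since otherwise $p_2^*$ would be zero.

### 2.3 Value Function

The proof also identifies the minimax regret value $V_N(p)$. It equals $(1-p)/2$ for $p\le p_N^*$, and otherwise

$$V_N(p)=\max_{a\in[1/2,1]}\ \ell(a)\sum_{k<N^*/2}\binom{N^*}ka^k(1-a)^{N^*-k}.$$

For $1/2<p<p_N^*$, every lottery has $\phi(1/2)=V_N(p)$. An optimal lottery must therefore satisfy $\phi'(1/2)=0$, which by (5) below forces $\alpha=\alpha^*$.

This bears on even $N$, where the original statement, read literally, computes the rules from $N$ observations but the weight from $N^*$. For $p\le1/2$ or $p\ge p_N^*$, the two weights agree, and theorem 2 proves the literal statement. In between, that statement holds only if the weights happen to coincide. For example, $N=4$ and $p=5/9$ give $q=5/8$, $B=3/4$, and

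$$(A,\alpha^*)=\left(\tfrac{17}{32},\tfrac37\right)\ \text{ for }M=3,\qquad(A,\alpha^*)=\left(\tfrac9{16},\tfrac13\right)\ \text{ for }M=4.$$

Theorem 2 shows that either consistent choice of $M$ is optimal.

### 2.4 Stratified Sample Design

Stoye (2007) writes out his proof for randomized assignment and odd $N$, and asserts that it extends to stratified assignment. The extension is true in exactly the following cases.

**Proposition 3** *Let assignment be stratified, and let $\delta^*$ be the rule from theorem 2 with $M=N$.*

*(i) If $p\le1/2$ or $N=2$, then $\delta^*$ achieves minimax regret.*

*(ii) If $N\ge4$, there is $p_N^{**}\in(p_N^*,1)$ such that, for $p>1/2$, $\delta^*$ achieves minimax regret iff $p\ge p_N^{**}$.*

*Both claims remain true if the weight is computed from $N^*$.*

The failure arises because, under stratification, Nature can reduce the noise in $I_N$ by making successes rare under both treatments. The rule then overreacts to a small observable effect whose sign is misleading.

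For example, let $N=4$ and $p=p_4^*=3/5$, so that $\delta^*=\delta_1^*$ and $V_N(p)=0.2$. At $(\mu_{01},\mu_{00},\mu_{11},\mu_{10})=(0.1,0,0,1)$, regret is $0.34\times0.595=0.2023$. The proof shows that whenever such an excess occurs, shrinking $\delta^*$ slightly toward $1/2$ lowers its maximal regret.

## 3 Summary and Outlook

The optimality of Stoye's lottery comes down to a sign pattern that its two components share. Given that pattern, the optimal weight makes worst-case regret flat at zero observable effect. If no weight can do so, the worst case has a correctly signed observable effect, and the threshold rule is the likelihood ratio test for it. This paper does not identify an optimal rule for stratified samples with $N\ge4$ and $1/2<p<p_N^{**}$.

## A Proofs

**Lemma 1** Write $K=K_M$. Let $w_k$ be the value of $1-\delta^\alpha$ at $K=k$. Let $d_k\equiv w_{k-1}-w_k\ge0$ be its steps, with $d_0=d_{M+1}=0$. Differentiating the binomial sum gives

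$$F'(a)=-\sum_{k=1}^Mk\binom Mka^{k-1}(1-a)^{M-k}d_k .$$

Thus $aF'(a)=-\mathbb E_a[Kd_K]$ and $(1-a)F'(a)=-\mathbb E_a[(M-K)d_{K+1}]$. Since $\ell(a)=a-(2p-1)(1-a)$, it follows that

$$\phi'(a)=\mathbb E_ac_K,\qquad c_k\equiv2pw_k-kd_k+(2p-1)(M-k)d_{k+1}.$$

It suffices to show that

$$c_k\ge0\ \text{ for }k<M/2,\qquad c_k\le0\ \text{ for }k>M/2,\tag{3}$$

because every term in

$$\frac{\phi'(a)}{(a(1-a))^{M/2}}=\sum_{k=0}^M\binom Mkc_k\left(\frac a{1-a}\right)^{k-M/2}$$

is then nonincreasing in $a$. As (3) is preserved under mixing, it can be checked for $\delta_1^*$ and $\delta_4^*$ separately.

For the untruncated linear rule, every step equals $b\equiv2q/M$, and $2pw_k=b(M-2pk)$. Substituting,

$$c_k=b\,[M-2pk-k+(2p-1)(M-k)]=2pb\,(M-2k).\tag{4}$$

This settles $p<1/2$, where $\alpha=0$ and no truncation occurs. Now let $p\ge1/2$ and $k\ne M/2$.

- If $w_k=1$, then $k<M/2$ and $d_k=0$, so $c_k\ge0$.
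- If $w_k=0$, then $k>M/2$ and $d_{k+1}=0$, so $c_k\le0$.
- Otherwise, the rule is $\delta_4^*$ with $p<1$, and by symmetry it is untruncated between $k$ and $M-k$. If $k<M/2$, then $d_{k+1}=b\ge d_k$, so (4) holds with "$\ge$". If $k>M/2$, then $d_k=b\ge d_{k+1}$, so (4) holds with "$\le$".

This proves (3). ∎

**Theorem 2**

*Step 1: The weight.* At $a=1/2$, $I_M$ has mean $0$ and variance $M$. Therefore $B=\frac12\mathbb E_{1/2}|I_M|$ and, for $p<1$,

$$A=\mathbb E_{1/2}\min\left\{\frac{qI_M^2}M,\frac{|I_M|}2\right\}\le\min\{q,B\},$$

with $A=q$ iff $q\le1/2$, that is, iff $p\le1/2$. It follows that $\alpha^*=1$ if $q\ge B$, which is equivalent to $p\ge p_N^*$. If $q<B$, then $\alpha^*\in[0,1)$ solves $\alpha B+(1-\alpha)A=q$, and it vanishes iff $p\le1/2$.

Adding a fair $\pm1$ to a nonzero integer leaves its absolute value unchanged on average, so $B=\frac12\mathbb E_{1/2}|I_{N^*}|$ for both choices of $M$. Hence $B\ge1/2$, with equality only for $N\le2$, and $B\to\infty$ by the central limit theorem. This proves (i)–(iii) and shows that lemma 1 applies to $\delta^*$.

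*Step 2: The worst case.* The binomial log-likelihood has derivative $2I_M$ at $a=1/2$, so $F'(1/2)=-2\mathbb E_{1/2}[I_M\delta^\alpha]$. Since $F(1/2)=1/2$,

$$\phi'(1/2)=p-2(1-p)\big(\alpha B+(1-\alpha)A\big).\tag{5}$$

Set $\alpha=\alpha^*$. If $p\le p_N^*$, then (5) is zero, and by lemma 1, $\phi$ is maximized at $a^*=1/2$. If $p>p_N^*$, then $\delta^*=\delta_1^*$ and (5) is positive, so by lemma 1, $\phi$ is maximized at some $a^*>1/2$. In both cases, (2) gives $\max_sR(\delta^*,s)=\phi(a^*)$.

*Step 3: The lower bound.* Let $s_+$ have means $(\mu_{01},\mu_{00},\mu_{11},\mu_{10})=(1-a^*,0,a^*,1)$, and obtain $s_-$ by exchanging the treatments. These states have $\tau=\pm\ell(a^*)$, where $\ell(a^*)\ge0$, and $\delta^*$ has regret $\phi(a^*)$ in both. A full sample $x$ with $K_N=k$ has respective probabilities

$$P_+(x)=2^{-N}(a^*)^k(1-a^*)^{N-k},\qquad P_-(x)=2^{-N}(1-a^*)^k(a^*)^{N-k}.$$

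For any rule $\delta$,

$$R(\delta,s_+)+R(\delta,s_-)=\ell(a^*)\sum_x\big[(1-\delta(x))P_+(x)+\delta(x)P_-(x)\big].$$

The rule $\delta^*$ minimizes every summand. If $a^*=1/2$, this holds because $P_+=P_-$. If $a^*>1/2$, then $\delta^*=\delta_1^*$, which follows the sign of $I_N$ whenever $I_N\ne0$ and so selects the likelier state. (For $M=N-1$, note that $N$ is even, so a nonzero $I_N$ has the sign of $I_{N-1}$.) The sum of the two regrets is therefore at least $2\phi(a^*)$, and

$$\max_sR(\delta,s)\ge\phi(a^*)=\max_sR(\delta^*,s).\qquad∎$$

**Proposition 3** Let $N=2m$, and let $F$ and $\phi$ keep their binomial definitions. By (1) and symmetry, the maximal regret of $\delta^\alpha$ is the maximum over $(\mu_{01},\mu_{11})$ of $\psi\equiv\ell(a)\,\mathbb E(1-\delta^\alpha)$. Let $U$ and $V$ be the maxima of $\psi$ over $a\le1/2$ and $a\ge1/2$, respectively.

*Step 1: $V=\max_{a\ge1/2}\phi(a)$.* Fix $a\ge1/2$ and pair the subjects across treatments. Then $I_N/2$ is a sum of $m$ independent variables that equal $-1$ with probability $r\equiv\mu_{01}(1-\mu_{11})$, equal $1$ with probability $r+2a-1$, and are otherwise zero. Write $\delta^\alpha=1/2+g(I_N/2)$, where $g$ is odd and is concave on the nonnegative integers. If $D$ is the sum of $m-1$ of these variables, then

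$$\frac{\partial}{\partial r}\mathbb E\delta^\alpha=m\,\mathbb E\,[g(D+1)+g(D-1)-2g(D)]\le0.$$

Indeed, the bracket is odd in $D$ and nonpositive for $D>0$, while reversing all signs shows that $\Pr(D=j)\ge\Pr(D=-j)$ for $j>0$. So $\psi$ is largest at the largest feasible $r$. This is $(1-a)^2$, attained at $(\mu_{01},\mu_{11})=(1-a,a)$, where $K_N$ is binomial and $\psi=\phi(a)$.

*Step 2: $\delta^*$ is optimal iff $U\le V$.* For $\delta^*$, we have $V=V_N(p)$. The lower bound in theorem 2 holds under stratification as well, with the factors $2^{-N}$ omitted. Hence $U\le V$ implies optimality. If $U>V$, then $(1-\varepsilon)\delta^*+\varepsilon/2$ has maximal regret at most

$$\max\left\{(1-\varepsilon)V+\frac\varepsilon2,\ (1-\varepsilon)U+\varepsilon\frac{1-p}2\right\}.$$

This is below $U$ for small $\varepsilon>0$, because $(1-p)/2\le V<U$.

*Step 3: Comparing $U$ and $V$.* If $p\le1/2$ or $N=2$, then $\delta^*$ is affine in $K_N$. Thus $\psi=\phi$ and $U\le V$, which proves (i).

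Let $N\ge4$ and $1/2<p\le p_N^*$. Then $V=(1-p)/2$, $\alpha^*>0$, and $q\le B<\sqrt N/2\le m/2$. Consequently,

$$mg(1)=\alpha^*m/2+(1-\alpha^*)q>q.$$

At $(\mu_{01},\mu_{11})=(\eta,0)$,

$$\psi=(1-p-p\eta)\left(\tfrac12+mg(1)\eta+O(\eta^2)\right)=V+(1-p)\big(mg(1)-q\big)\eta+O(\eta^2),$$

so $U>V$.

On $[p_N^*,1]$, the rule $\delta^*=\delta_1^*$ does not depend on $p$, and $U$ and $V$ are continuous in $p$. For $p<1$, we have $\ell(a)/(1-p)=1+2q(2a-1)$, so $U/(1-p)$ is nonincreasing in $p$ and $V/(1-p)$ is nondecreasing. Since $U>V$ at $p_N^*$ and $U=0<V$ at $p=1$, claim (ii) follows.

*Step 4: The weight computed from $N^*$.* This weight can differ from $\alpha^*$ only if $1/2<p<p_N^*$. Write $\delta_4^*=1/2+h(I_M/M)$, with $h$ odd and concave on $[0,\infty)$, and index $A$ by $M$. In the binomial model that defines $A$, the ratio $I_{N-1}/(N-1)$ has conditional mean $I_N/N$ given $I_N$, and it shares the sign of any nonzero $I_N$. Jensen's inequality gives

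$$A_{N-1}=\mathbb E_{1/2}\left[I_N\,h\!\left(\frac{I_{N-1}}{N-1}\right)\right]\le\mathbb E_{1/2}\left[I_N\,h\!\left(\frac{I_N}N\right)\right]=A_N.$$

The weight computed from $N^*$ is therefore at least $\alpha^*$. For this weight, (5) is nonpositive, so lemma 1 again yields $V=(1-p)/2$. The expansion in step 3 gives $U>V$, and the shrinkage in step 2 shows that the rule is not optimal. ∎
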